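\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\md}{\,\mathrm d}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\err}{\operatorname{err}}

\title{Recovering Langevin Kinetics Using Self-Tuned Hybrid Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
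\maketitle

\begin{abstract}
This work studies a hybrid stochastic dynamics whose switching interface is built by its own trajectory. At rare random times, the diffusion coefficient is lowered near the current value of a reaction coordinate. After a change of clock, the scheme is a lattice version of infrequent metadynamics, a widely used heuristic for computing rates of rare events. We prove that it reproduces the kinetics of the overdamped Langevin dynamics. Exit time distributions and finite-dimensional distributions agree up to any prescribed error, on all time scales up to a horizon $T$, while the simulated trajectory has length polynomial in $\log T$. The estimate requires mixing conditionally on the reaction coordinate. It is non-asymptotic, assumes nothing about wells or saddles, and its constants do not depend on the ambient dimension. We also show that the level-set hybrid dynamics of Engquist, Ren and Yang has nearly the same law as the Langevin dynamics beyond an explicit time.
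\end{abstract}

\section{Introduction}

Let $F:\R^d\to\R$ be a potential and $\varepsilon>0$ a temperature. The overdamped Langevin dynamics
\begin{equation}\label{EQ:Langevin}
dX_t=-\nabla F(X_t)\,dt+\sqrt{2\varepsilon}\,dW_t
\end{equation}
plays two roles in scientific computing. It is a device for sampling the Gibbs distribution
\[
\pi(x)=Z^{-1}e^{-F(x)/\varepsilon},\qquad Z=\int_{\R^d}e^{-F(x)/\varepsilon}\md x,
\]
and it is a physical model whose exit times and transition probabilities are themselves of interest. Metastability obstructs both uses, because the relevant times grow exponentially in $1/\varepsilon$.

Engquist, Ren and Yang~\cite{ERY26} proposed to keep~\eqref{EQ:Langevin} outside an interface and to run, inside it, a state-dependent diffusion~\cite{ERY24} that preserves $\pi$. They proved convergence to equilibrium and computed mean exit times in a radial double well. They singled out the adaptive choice of the interface, particularly in high dimensions, as a central open question. Their exit time computation raises a second question: what does hybridization do to the transitions of a general landscape?

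In this work we treat the two questions together. We choose a reaction coordinate $\xi:\R^d\to\R^k$ and let the process lower its own diffusion coefficient $a$, at rare random times, near the current value of $\xi$. The drift is adjusted so that each frozen dynamics preserves $\pi$. The cost of the resulting process $Y$ is its \emph{work} $\int a(Y_t)\,dt$, which measures the length of the trajectory that one has to integrate. Our main result, Theorem~\ref{THM:Main}, says that $Y$ has the same kinetics as $X$. For every $t\le T$, the probability of an exit by time $t$ and the joint law at times $t/\ell,2t/\ell,\dots,t$, tested on product sets, agree for the two processes up to an error $\delta$. The work is polynomial in $\log T$, $\ell$, $1/\delta$ and the parameters of $\xi$. For example, let $F$ be uniformly convex in all but $k$ variables, with bounded coupling and mean force. Then times $T=e^{O(1/\varepsilon)}$ are reached with work polynomial in $d$ and $1/\varepsilon$. In a fixed dimension one may take $\xi(x)=x$, and every $C^2$ potential is covered.

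In the clock given by the work, $Y$ is a Langevin dynamics in a potential to which small hills are added along the trajectory, as in metadynamics~\cite{LP02}. Physical time is recovered by the rescaling used in conformational flooding~\cite{Gr95} and hyperdynamics~\cite{Vo97}. This combination is the \emph{infrequent metadynamics} of Tiwary and Parrinello~\cite{TP13}, and the algorithmic idea is theirs. Our version is overdamped, and uses compactly supported hills, centered on a lattice and added at Poisson times. The usual justification of the method is that hills are unlikely to land on a transition state. This remains a working assumption in the current literature~\cite{MPCH26,PMCH26}, and it can fail badly for a poor reaction coordinate~\cite{BRH24}.

The closest rigorous result is due to Leli\`evre and Nier~\cite{LN15}; see also the review~\cite{Le18}. They prove that hyperdynamics gives the correct exit time and exit point, with exponentially small error as $\varepsilon\to0$. In their setting $F$ and $d$ are fixed, the process starts from a quasi-stationary distribution, and the bias is fixed in advance and vanishes near the boundary. Convergence results for history-dependent biases, such as~\cite{BR26,DPV14,JLZ21}, concern the free energy, while~\cite{FJKLS14} concerns the escape time of the biased process. Effective dynamics for $\xi(X_t)$ come with small error bounds when $\xi$ is weakly coupled to the other variables~\cite{LL10}. We know of no earlier proof that a history-dependent bias reproduces the kinetics of the unbiased diffusion. Theorem~\ref{THM:Main} needs neither a low-temperature limit nor weak coupling, and it allows any number of transitions before time $T$.

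The main difficulty is that a hill placed in a well is revisited a very large number of times, so its effect cannot be bounded path by path. Moreover, a transition state need not be a subset of the reaction coordinate space. We replace that notion by the ratio of a capacity to the local conductance $a\pi$. The key estimate bounds the effect of one hill on the whole future by a power of this ratio. It quantifies the principle, also used in kinetic Monte Carlo~\cite{CV10}, that frequently repeated moves can be slowed at little cost in accuracy. The proof uses Agmon's weighted identity~\cite{Ag82} and a Hardy inequality built from the square root of a superharmonic function, as in~\cite{KPP18}. That Hardy inequalities yield power-law decay is known from~\cite{An86,Da00}.

Section~\ref{SEC:Setup} defines the dynamics and states the assumptions. Section~\ref{SEC:Hill} estimates the effect of one hill. Section~\ref{SEC:Comparison} shows that harmful hills are unlikely and proves the main theorem. Section~\ref{SEC:Level} treats the fixed level-set interface of~\cite{ERY26}, and Section~\ref{SEC:Concl} contains concluding remarks.

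\section{Hybrid dynamics with a self-tuned interface}\label{SEC:Setup}

We assume that $F\in C^2(\R^d)$ and $Z<\infty$, and that $\xi\in C^2(\R^d;\R^k)$ is $1$-Lipschitz. Given a mesh size $h>0$, we measure $x$ and $\xi$ in units of $h$, time in units of $h^2/\varepsilon$, and energy in units of $\varepsilon$. In these units $\varepsilon=h=1$. We use them unless we say otherwise. We write $\pi(f)=\int f\md\pi$.

\subsection{Hybrid dynamics and its work}

Let $a$ be Lipschitz with $0<\inf a\le a\le1$. The hybrid dynamics with coefficient $a$ is
\begin{equation}\label{EQ:Hybrid}
dY_t=b(Y_t)\,dt+\sqrt{2a(Y_t)}\,dW_t,\qquad b=\nabla a-a\nabla F .
\end{equation}
It is the $\pi$-reversible diffusion with generator and Dirichlet form
\[
\cL_af=\pi^{-1}\nabla\cdot(a\pi\nabla f),\qquad \cE_a(f)=\pi(a|\nabla f|^2).
\]
It does not explode, since $\pi$ is finite and $a$ is bounded; we refer to~\cite{FOT11} for standard facts on such processes. In the interior of $\{a=1\}$ it is the Langevin dynamics, and the boundary of $\{a<1\}$ is the switching interface.

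The \emph{work} up to time $t$ is $\cW_t=\int_0^ta(Y_s)\md s$. In the clock $\cW_t$, the process~\eqref{EQ:Hybrid} is the Langevin dynamics for the potential $F-\log a$. For $X$ itself, work equals time.

\subsection{The self-tuning rule}

Fix a nonnegative $\chi\in C_c^\infty((-1,1)^k)$ with $\sum_{j\in\Z^k}\chi(\cdot-j)=1$. Then $\chi=1$ near the origin. Put $\chi_j(x)=\chi(\xi(x)-j)$. For a finitely supported array $n=(n_j)_{j\in\Z^k}$ of nonnegative integers, let $|n|=\sum_jn_j$ and
\[
a_n=\exp\Bigl(-\eta\sum_jn_j\chi_j\Bigr).
\]
The \emph{self-tuned hybrid dynamics}, with hill height $\eta\in(0,1]$ and deposition rate $\kappa\in(0,1]$, is the Markov process $(Y_t,n(t))$ with $n(0)=0$ and the following evolution. While $n(t)=n$, the position follows~\eqref{EQ:Hybrid} with $a=a_n$, and
\begin{equation}\label{EQ:Rule}
n\longrightarrow n+e_j\qquad\text{at rate}\quad \kappa\,a_n(Y_t)\,\chi_j(Y_t).
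\end{equation}
Here $e_j$ is the unit array at $j$. We call such a jump a \emph{hill at $j$}. The work is computed with the current coefficient.

In the work clock the rule reads as follows. Run the Langevin dynamics for $F+\eta\sum_jn_j\chi_j$. At the times of a Poisson process of rate $\kappa$, draw $j$ with probability $\chi_j$ at the current point and increase $n_j$ by one. Advance the physical time at speed $\exp(\eta\sum_jn_j\chi_j)$. No knowledge of wells, saddles or free energies is used.

\subsection{Assumptions on the reaction coordinate}

Let $e^{-A(z)}\md z$ be the law of $\xi$ under $\pi$. Let $\pi_z$ be the conditional law given $\xi=z$, and put $\|f\|_z=\pi_z(f^2)^{1/2}$. Let $D\subset\R^k$ be the interior of a union of $m$ closed unit cubes with corners in $\Z^k$, and let $D^+$ be the set of points at $\ell^\infty$-distance less than $3$ from $D$. We denote by $\sigma^X$ and $\sigma^Y$ the exit times of $\xi(X)$ and $\xi(Y)$ from $D$. The set $D$ may be one well, or a region containing all wells of interest. It does not enter the rule~\eqref{EQ:Rule}.

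We assume that there are constants $\tau,\Lambda\ge1$ such that the following hold almost everywhere on $D^+$, for all $f\in\R+C_c^\infty(\R^d)$.
\begin{itemize}
\item[($\xi$-a)] (Mesh size) $A$ is locally Lipschitz and $|\nabla A|\le1$.
\item[($\xi$-b)] (Conditional mixing) $\operatorname{Var}_{\pi_z}(f)\le\tau\,\pi_z(|\nabla f|^2)$.
\item[($\xi$-c)] (Bounded coupling) $z\mapsto\|f\|_z$ is locally Lipschitz and $\bigl|\nabla_z\|f\|_z\bigr|^2\le\Lambda\,\pi_z(|\nabla f|^2)$.
\end{itemize}
The first condition only fixes $h$. If $\xi(x)=x$, the other two hold for every $F$, with $\tau=\Lambda=1$. In high dimensions they follow from the usual hypotheses of free energy computation~\cite{LL10,LRS08}. We recall the argument, which is the two-scale estimate of~\cite{GOVW09}.

\begin{lemma}\label{LMMA:Two-scale}
Let $x=(z,y)$ and $\xi(x)=z$. Suppose that $\|\nabla_y\nabla_zF\|\le M$, and that each $\pi_z$ satisfies the logarithmic Sobolev inequality $\operatorname{Ent}_{\pi_z}(f^2)\le(2/\rho)\,\pi_z(|\nabla_yf|^2)$. Then {\rm($\xi$-b)} and {\rm($\xi$-c)} hold with $\tau=\max\{1,1/\rho\}$ and $\Lambda=1+M^2/\rho^2$.
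\end{lemma}
\begin{proof}
The Poincar\'e inequality follows by linearization. For a unit vector $v\in\R^k$,
\[
\partial_v\|f\|_z^2=2\pi_z(f\,\partial_vf)-\operatorname{Cov}_{\pi_z}(f^2,\partial_vF).
\]
The differentiation is justified because $\partial_vF$ is $M$-Lipschitz in $y$ and $\pi_z$ has Gaussian tails. Let $\tilde\pi=f^2\pi_z/\|f\|_z^2$. The logarithmic Sobolev inequality implies $W_1(\tilde\pi,\pi_z)^2\le(2/\rho)\,\mathrm{KL}(\tilde\pi\|\pi_z)$; see~\cite{BG99}. Hence the covariance is bounded in absolute value by
\[
M\|f\|_z^2\,W_1(\tilde\pi,\pi_z)\le2(M/\rho)\,\|f\|_z\,\|\nabla_yf\|_z .
\]
Thus $|\partial_v\|f\|_z|\le\|\partial_vf\|_z+(M/\rho)\|\nabla_yf\|_z$, and the Cauchy--Schwarz inequality gives ($\xi$-c).
\end{proof}

The hypothesis on $\pi_z$ holds if $\nabla_y^2F\ge\rho I$, by the Bakry--\'Emery criterion. The ratio $M/\rho$ is then independent of the temperature and of the unit of length. We do not need it to be small.

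\subsection{Basic properties}

From now on ($\xi$-a)--($\xi$-c) are in force. The letters $C$ and $c$ denote positive constants that depend only on $k$, $\chi$ and $\Lambda$. The symbol $\asymp$ means equality up to such constants.

Define the windows $Q_j=j+(-1,1)^k$ and $Q_j^+=j+(-2,2)^k$. In integrals against $\pi$, a subset of $\R^k$ stands for its preimage under $\xi$. Write $i\sim j$ if $|i-j|_\infty=1$, and let
\[
\cJ=\{j:Q_j\cap D\ne\emptyset\},\qquad \cJ^\circ=\{j:Q_j\subset D\}.
\]
Then $|\cJ|\le2^km$, and all neighbors of a node of $\cJ^\circ$ belong to $\cJ$. Let $H_0^1$ be the closure of $C_c^\infty(\xi^{-1}(D))$ in $H^1(\pi)$. Its elements vanish outside $\xi^{-1}(D)$.

By ($\xi$-a) there is $c_0=c_0(k,\chi)\in(0,1]$ such that
\begin{equation}\label{EQ:c0}
\pi(\{\chi_i=1\})\ge c_0\,\pi(Q_j)\qquad\text{for }j\in\cJ,\ |i-j|_\infty\le1 .
\end{equation}
Put $\alpha=16/c_0$ and $G=\sup_z\sum_j|\nabla\chi(z-j)|$. We call $a=e^{-V\circ\xi}$ \emph{admissible} if $V$ is bounded, nonnegative, and Lipschitz with constant at most $1+(\alpha+1)G$. For such $a$, define
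\[
p_j=\pi(Q_j),\qquad w_j=\int_{Q_j}a\md\pi,\qquad [f]_j=\Bigl(2^{-k}\int_{Q_j}\|f\|_z^2\md z\Bigr)^{1/2}.
\]
For $j\in\cJ$ we have $e^{-A}\asymp p_j$ and $e^{-A-V}\asymp w_j$ on $Q_j^+$. In particular, neighboring nodes have comparable weights, and
\[
\int_{Q_j}f^2\md\pi\asymp p_j[f]_j^2,\qquad \int_{Q_j}af^2\md\pi\asymp w_j[f]_j^2 .
\]

\begin{lemma}\label{LMMA:Windows}
Let $a$ be admissible, $j\in\cJ$ and $f\in H^1(\pi)$.
\begin{itemize}
\item[\rm(i)] For $Q=Q_j$ or $Q=Q_j^+$, we have $\min_{s\in\R}\int_Qa(f-s)^2\md\pi\le C\tau\int_Qa|\nabla f|^2\md\pi$.
\item[\rm(ii)] If $i\sim j$, then $w_j([f]_i-[f]_j)^2\le C\int_{Q_j^+}a|\nabla f|^2\md\pi$.
\item[\rm(iii)] If $j\notin\cJ^\circ$ and $f\in H_0^1$, then $w_j[f]_j^2\le C\int_{Q_j}a|\nabla f|^2\md\pi$.
\end{itemize}
\end{lemma}
\begin{proof}
By density we may take $f$ smooth and compactly supported.

(i) As $s\to\infty$, the function $\|f+s\|_z-s$ converges uniformly to $\pi_z(f)$. Hence ($\xi$-c) gives $|\nabla_z\pi_z(f)|^2\le\Lambda\pi_z(|\nabla f|^2)$. Now write $\pi_z((f-s)^2)=\operatorname{Var}_{\pi_z}(f)+(\pi_z(f)-s)^2$. Apply ($\xi$-b) to the first term and the Euclidean Poincar\'e inequality on $Q$ to the second.

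(ii) By the triangle inequality in $L^2(Q_j)$,
\[
([f]_i-[f]_j)^2\le2^{-k}\int_{Q_j}\bigl(\|f\|_{z+i-j}-\|f\|_z\bigr)^2\md z\le C\int_{Q_j^+}\bigl|\nabla_z\|f\|_z\bigr|^2\md z .
\]
We conclude by ($\xi$-c).

(iii) The function $\|f\|_z$ vanishes on one of the $2^k$ unit cubes of $Q_j$. Apply the Euclidean Poincar\'e inequality for such functions, and then ($\xi$-c).
\end{proof}

\section{Conductance estimates and the effect of one hill}\label{SEC:Hill}

In this section we fix an admissible $a$ and a rate $\lambda>0$. Put
\[
\cQ_a(f)=\cE_a(f)+\lambda\pi(f^2),\qquad R_a=\lambda(\lambda-\cL_a)^{-1},
\]
where the process is killed when $\xi$ leaves $D$. Thus $g=R_a\psi$ is the element of $H_0^1$ satisfying
\begin{equation}\label{EQ:Resolvent}
\cQ_a(g,f)=\lambda\pi(\psi f)\qquad\text{for all }f\in H_0^1 .
\end{equation}
The operator $R_a$ is the transition kernel over an exponential time of mean $1/\lambda$. In particular, $0\le\psi\le1$ implies $0\le R_a\psi\le1$.

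\subsection{The conductance network}

We give each edge $i\sim j$ of $\cJ$ the conductance $w_{ij}=\min\{w_i,w_j\}$. For $\varphi\in\R^\cJ$, put
\[
\mathsf q(\varphi)=\sum_{\text{edges }\{i,j\}}w_{ij}(\varphi_i-\varphi_j)^2+\lambda\sum_jp_j\varphi_j^2 .
\]
For $o\in\cJ^\circ$, define
\[
\capa_o=\min\{\mathsf q(\varphi):\varphi_o=1,\ \varphi=0\text{ on }\cJ\setminus\cJ^\circ\},\qquad \nu_o=\nu_o(a)=\frac{\tau\capa_o}{w_o}.
\]
For $o\in\cJ\setminus\cJ^\circ$ we set $\nu_o=1$. Informally, $1/\nu_o$ is the number of local relaxation times that the process spends in $Q_o$ before time $1/\lambda$. It is large deep inside a well.

\begin{lemma}\label{LMMA:Capacity}
For $o\in\cJ$ and $f\in H_0^1$, we have $\int_{Q_o}af^2\md\pi\le C\tau\nu_o^{-1}\cQ_a(f)$.
\end{lemma}
\begin{proof}
For $o\notin\cJ^\circ$ this follows from Lemma~\ref{LMMA:Windows}(iii). Otherwise put $\varphi_j=[f]_j\one_{j\in\cJ^\circ}$. By Lemma~\ref{LMMA:Windows}(ii)--(iii) and the bounded overlap of the windows, $\capa_o[f]_o^2\le\mathsf q(\varphi)\le C\cQ_a(f)$.
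\end{proof}

\subsection{A Hardy inequality}

Fix $o\in\cJ^\circ$ with $\nu_o\le1$. Let $\varphi$ be the minimizer defining $\capa_o$, so that $0\le\varphi\le1$. Set
\[
U_j=1+\nu_o-\varphi_j,\qquad \hat\varphi=\sum_{j\in\cJ}\varphi_j\chi_j,\qquad \hat U=1+\nu_o-\hat\varphi .
\]
We claim that, for all $j\in\cJ$,
\begin{equation}\label{EQ:Super}
\sum_{i\sim j}w_{ij}(U_j-U_i)\ge\lambda p_j\varphi_j-\capa_o\one_{j=o},
\end{equation}
where the sum runs over neighbors in $\cJ$. On $\cJ^\circ$ equality holds, by the Euler--Lagrange equation. At the other nodes $\varphi_j=0$ and $U_j$ is maximal, so the claim holds there too.

Since $\capa_o=w_oU_o/\tau\le w_oU_o$, inequality~\eqref{EQ:Super} gives $\sum_iw_{ij}U_i\le(w_j+\sum_iw_{ij})U_j$. Therefore
\begin{equation}\label{EQ:Harnack}
U_i\asymp U_j\qquad\text{for all edges }i\sim j\text{ of }\cJ .
\end{equation}
Summing~\eqref{EQ:Super} over $j$ gives $\lambda\sum_jp_j\varphi_j\le\capa_o$. Also, on $Q_j\cap D$ we have $\nabla\hat\varphi=\sum_{i\sim j}(\varphi_i-\varphi_j)\nabla\chi_i$. Hence
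\begin{equation}\label{EQ:Phi}
\lambda\pi(\hat\varphi)\le\capa_o,\qquad \cE_a(\hat\varphi)\le C\capa_o .
\end{equation}

The constant in the next lemma does not depend on $\tau$, $m$ or $\lambda$. This independence is what makes the final bounds polynomial.

\begin{lemma}\label{LMMA:Hardy}
There is $C_1=C_1(k,\chi,\Lambda)\ge1$ such that every $f\in H_0^1$ with $\int_{Q_o}af\md\pi=0$ satisfies
\[
\int\Bigl(a\frac{|\nabla\hat U|^2}{\hat U^2}+\frac{\lambda}{\hat U}\Bigr)f^2\md\pi\le C_1\cQ_a(f).
\]
\end{lemma}
\begin{proof}
Write $y_j=[f]_j$ and $r_{ij}=(U_i/U_j)^{1/2}$. Since $r_{ij}r_{ji}=1$, we have
\[
(y_i-y_j)^2\ge y_j^2(1-r_{ij})+y_i^2(1-r_{ji}),\qquad 2(1-r_{ij})=\frac{U_j-U_i}{U_j}+(1-r_{ij})^2 .
\]
Multiply the inequality by $2w_{ij}$, sum over the edges, and use~\eqref{EQ:Super}. Since $1/U_j\le1+\varphi_j/U_j$ and $\capa_o/U_o=w_o/\tau$, we obtain
\begin{equation}\label{EQ:Discrete Hardy}
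\sum_jy_j^2\Bigl(\sum_{i\sim j}w_{ij}(1-r_{ij})^2+\frac{\lambda p_j}{U_j}\Bigr)\le2\mathsf q(y)+\frac{w_oy_o^2}{\tau}.
\end{equation}
By Lemma~\ref{LMMA:Windows}(ii), $\mathsf q(y)\le C\cQ_a(f)$. By Lemma~\ref{LMMA:Windows}(i) and the mean-zero condition, $w_oy_o^2\le C\tau\cE_a(f)$. So the right side of~\eqref{EQ:Discrete Hardy} is at most $C\cQ_a(f)$.

On $Q_j\cap D$, relation~\eqref{EQ:Harnack} gives $\hat U\asymp U_j$ and
\[
|\nabla\hat U|\le C\sum_{i\sim j}|U_i-U_j|\le CU_j\sum_{i\sim j}|1-r_{ij}| .
\]
These sets cover $D$. Hence the integral in the statement is at most $C$ times the left side of~\eqref{EQ:Discrete Hardy}.
\end{proof}

\subsection{The effect of one hill}

A cutoff by $\hat\varphi$ bounds the energy of $R_a\psi$ near $o$ by $C\capa_o$. The next result gains a power of $\nu_o$ over that bound.

\begin{proposition}\label{PROP:Energy}
There is $\beta=\beta(k,\chi,\Lambda)\in(0,\frac12]$ with the following property. If $\nu_o\le c$, then $Q_o^+\subset D$, and every $g=R_a\psi$ with $0\le\psi\le1$ satisfies
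\[
\int_{Q_o^+}a|\nabla g|^2\md\pi\le C\nu_o^{2\beta}\capa_o .
\]
\end{proposition}
\begin{proof}
We have $U_o=\nu_o$, and any node with $U_j<1$ lies in $\cJ^\circ$. For small $c$, two applications of~\eqref{EQ:Harnack} therefore show that all nodes with $|j-o|_\infty\le2$ lie in $\cJ^\circ$ and satisfy $U_j\le C\nu_o$. Hence $Q_o^+\subset D$, and $\hat U\le C\nu_o\le\frac12$ on $Q_o^+$.

Let $\beta=(38C_1)^{-1/2}$ and $\omega=\hat\varphi\,\hat U^{-\beta}$. Then $\omega\ge c\nu_o^{-\beta}$ on $Q_o^+$. Choose $\bar g\in[0,1]$ so that $f=\omega(g-\bar g)$ satisfies $\int_{Q_o}af\md\pi=0$. The weight $\omega$ is a smooth function of $\xi$ with compact support in $D$, so $f$ and $\omega f$ belong to $H_0^1$. Testing~\eqref{EQ:Resolvent} with $\omega f$ gives
\[
\cQ_a(f)=\pi\bigl(a(g-\bar g)^2|\nabla\omega|^2\bigr)+\lambda\pi\bigl((\psi-\bar g)\,\omega f\bigr)=:T_1+T_2 .
\]

To estimate $T_1$, note that $\nabla\omega=-(\hat U^{-\beta}+\beta\omega/\hat U)\nabla\hat U$. Where $\hat U\le\beta$, we have $\hat\varphi\ge\frac12$, and so $\hat U^{-\beta}\le2\omega\le2\beta\omega/\hat U$. Elsewhere $\hat U^{-\beta}\le\beta^{-\beta}\le2$. Thus
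\[
|\nabla\omega|\le3\beta\omega\,|\nabla\hat U|/\hat U+2|\nabla\hat\varphi| .
\]
Lemma~\ref{LMMA:Hardy}, the bounds~\eqref{EQ:Phi} and $|g-\bar g|\le1$ now yield $T_1\le18\beta^2C_1\cQ_a(f)+C\capa_o$.

For $T_2$, we use $|\psi-\bar g|\le1$ and $\omega^2\hat U=\hat\varphi^2\hat U^{1-2\beta}\le2\hat\varphi$. They give
\[
T_2\le\beta^2\lambda\pi(f^2/\hat U)+\frac{\lambda}{4\beta^2}\pi(\omega^2\hat U)\le\beta^2C_1\cQ_a(f)+C\capa_o .
\]
Since $19\beta^2C_1=\frac12$, both $\cQ_a(f)$ and $T_1$ are at most $C\capa_o$. Finally, $\omega\nabla g=\nabla f-(g-\bar g)\nabla\omega$, so
\[
\pi(a\omega^2|\nabla g|^2)\le2\cQ_a(f)+2T_1\le C\capa_o .
\]
The lower bound for $\omega$ on $Q_o^+$ finishes the proof.
\end{proof}

Given measurable functions $\psi_1,\dots,\psi_J$ with values in $[0,1]$, define
\begin{equation}\label{EQ:Value}
g_J^a=1,\qquad g_i^a=R_a(\psi_{i+1}g_{i+1}^a),\quad 0\le i<J .
\end{equation}
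These are the expected values of products of observations made at Poisson times.

\begin{proposition}\label{PROP:Hill}
Let $a$ and $a'$ be admissible, with $a'=a$ outside $Q_o$ and $e^{-1}a\le a'\le a$. Suppose that $\nu_o=\nu_o(a)\le c$. Then $\Delta=\max_i|g_i^{a'}-g_i^a|$ satisfies
\[
\frac1{p_o}\int_{Q_o}\Delta\md\pi\le CJ^2\nu_o^\beta .
\]
\end{proposition}
\begin{proof}
Let $0\le\psi\le1$, $g=R_a\psi$ and $v=(R_{a'}-R_a)\psi$. By~\eqref{EQ:Resolvent},
\begin{equation}\label{EQ:Difference}
\cQ_{a'}(v,f)=\int_{Q_o}(a-a')\nabla g\cdot\nabla f\md\pi\qquad\text{for all }f\in H_0^1 .
\end{equation}
Taking $f=v$ and using Proposition~\ref{PROP:Energy}, we get
\begin{equation}\label{EQ:v}
\cQ_{a'}(v)\le C\int_{Q_o}a|\nabla g|^2\md\pi\le C\nu_o^{2\beta}\capa_o .
\end{equation}
Now put $v_i=(R_{a'}-R_a)(\psi_{i+1}g^a_{i+1})$. Then $|g_i^{a'}-g_i^a|\le R_{a'}|g_{i+1}^{a'}-g_{i+1}^a|+|v_i|$, and hence
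\[
\Delta\le\sum_{0\le i\le r<J}R_{a'}^{\,r-i}|v_r| .
\]
Neither taking the absolute value nor applying $R_{a'}$ increases $\cQ_{a'}$; the second fact follows from the spectral theorem. So each summand $f$ obeys the bound~\eqref{EQ:v}. Since $\cQ_a\le e\,\cQ_{a'}$, Lemma~\ref{LMMA:Capacity} gives
\[
\frac1{p_o}\int_{Q_o}f^2\md\pi\le\frac{C\cQ_a(f)}{\capa_o}\le C\nu_o^{2\beta}.
\]
There are at most $J^2$ summands, and the Cauchy--Schwarz inequality gives the claim.
\end{proof}

\section{Entropy estimates and comparison with Langevin dynamics}\label{SEC:Comparison}

Proposition~\ref{PROP:Hill} makes a hill harmless under three conditions: the position is in local equilibrium when the hill is added, the coefficient is admissible, and $\nu_o$ is small. We now show that the rule~\eqref{EQ:Rule} meets all three with high probability.

Fix $t>0$ and an initial law $\mu\le e^H\pi$, and write $\sigma=\sigma^Y$. Put
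\[
K=\lceil\eta^{-1}\log(3+t)\rceil,\qquad N=K|\cJ|,\qquad I=N\bigl(H+N\log(3+t)\bigr).
\]
Let $\cR$ be the set of arrays $n$ supported in $\cJ$ such that
\[
\max_jn_j\le K\qquad\text{and}\qquad \eta|n_i-n_j|\le\alpha\quad\text{for all }i\sim j\text{ in }\Z^k .
\]
Then $|\cR|\le(K+1)^{|\cJ|}\le e^N$, and $|n|\le N$ on $\cR$. For $n\in\cR$, both $a_n$ and $a_{n+e_j}$ are admissible. Let $\theta$ be the first time $s$ at which $n(s)\notin\cR$.

\subsection{Local equilibrium at the deposition times}

For $n\in\cR$, define the occupation density $u_n$ by
\[
\int_Bu_n\md\pi=\EE\int_0^{\theta\wedge\sigma}e^{-s/t}\,\one\{Y_s\in B,\ n(s)=n\}\md s .
\]
The state $n$ is entered at most once, and it is left at rate $\kappa a_n(Y)$. We use the strong Markov property at the entrance time, the symmetry of $\cL_{a_n}$, and induction on $|n|$. They show that $u_n$ exists, belongs to $H_0^1$, and solves
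\begin{equation}\label{EQ:Occupation}
(t^{-1}+\kappa a_n-\cL_{a_n})u_n=\mu_n:=\one_{n=0}\frac{d\mu}{d\pi}+\kappa\sum_{j:\,n-e_j\in\cR}a_{n-e_j}\chi_ju_{n-e_j}
\end{equation}
in $\xi^{-1}(D)$. Define the flux
\[
\Phi_{n,j}=\kappa\,\pi(a_n\chi_ju_n).
\]
It is the expected number of jumps $n\to n+e_j$ at times $s\le\theta$ with $s<\sigma$, each weighted by $e^{-s/t}$. At most $N+1$ hills occur in this period. Hence
\begin{equation}\label{EQ:Totals}
\sum_n\pi(u_n)\le t,\qquad \sum_{n,j}\Phi_{n,j}\le N+1,\qquad \sum_n\pi(\mu_n)\le N+2 .
\end{equation}

\begin{lemma}\label{LMMA:Entropy}
The functions $f_n=(u_n+e^{-N})^{1/2}-e^{-N/2}\in H_0^1$ satisfy
\[
f_n^2\le u_n\le2f_n^2+2e^{-N},\qquad \sum_{n\in\cR}\cE_{a_n}(f_n)\le CI .
\]
\end{lemma}
\begin{proof}
The pointwise bounds are elementary. The maximum principle for~\eqref{EQ:Occupation} gives $\|u_n\|_\infty\le t\|\mu_n\|_\infty$. Since $\kappa\le1$, $a_n\le1$ and $\sum_j\chi_j=1$, induction yields $\|u_n\|_\infty\le e^H(3+t)^{N+1}$. Test~\eqref{EQ:Occupation} with $\log(1+e^Nu_n)$ and drop the nonnegative terms of order zero. The result is
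\[
4\cE_{a_n}(f_n)\le\pi(\mu_n)\log\bigl(1+e^N\|u_n\|_\infty\bigr).
\]
Sum over $n$ and use~\eqref{EQ:Totals}.
\end{proof}

This bound does not depend on $\kappa$. The process therefore spends a bounded amount of work out of local equilibrium, and a slow clock is unlikely to ring during it. The next lemma makes this precise.

\begin{lemma}\label{LMMA:Local Equilibrium}
There are numbers $\err_{n,j}\ge0$, for $n\in\cR$ and $j\in\cJ$, with $\sum_{n,j}\err_{n,j}\le C\kappa\tau I$ and the following property. If $0\le\Delta\le1$ is measurable and $|i-j|_\infty\le1$, then
\[
\kappa\,\pi(a_n\chi_j\Delta\,u_n)\le8\,\frac{\pi(a_n\chi_j\Delta)}{\pi(a_n\chi_i)}\,\Phi_{n,i}+\err_{n,j}.
\]
\end{lemma}
\begin{proof}
Let $s$ minimize $\int_{Q_j^+}a_n(f_n-s)^2\md\pi$, and let $E_{n,j}$ be the minimum. By Lemmas~\ref{LMMA:Windows}(i) and~\ref{LMMA:Entropy}, $\sum_{n,j}E_{n,j}\le C\tau I$. We have $u_n\le4s^2+4(f_n-s)^2+2e^{-N}$ and $s^2\le2u_n+2(f_n-s)^2$. Both $\chi_i$ and $\chi_j$ are supported in $Q_j^+$, so
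\begin{align*}
\pi(a_n\chi_j\Delta\,u_n)&\le4s^2\pi(a_n\chi_j\Delta)+4E_{n,j}+2e^{-N}\pi(\chi_j),\\
s^2\pi(a_n\chi_i)&\le2\pi(a_n\chi_iu_n)+2E_{n,j}.
\end{align*}
Eliminate $s^2$, and note that $\pi(a_n\chi_j)\le C\pi(a_n\chi_i)$ by~\eqref{EQ:c0}. The inequality follows with $\err_{n,j}=\kappa(CE_{n,j}+2e^{-N}\pi(\chi_j))$. The bound on the sum uses $|\cR|\le e^N$.
\end{proof}

\subsection{Control of the coefficient}

\begin{lemma}\label{LMMA:Theta}
We have $\vartheta:=\EE[e^{-\theta/t};\,\theta<\sigma]\le C(N2^{-1/\eta}+\kappa\tau I)$.
\end{lemma}
\begin{proof}
For $n\in\cR$ we have $\eta\sum_in_i\chi_i\ge\eta n_j-\alpha(1-\chi_j)$ on $Q_j$. Hence
\begin{equation}\label{EQ:Rate}
a_n\chi_j\le e^{\alpha-\eta n_j}\chi_je^{-\alpha\chi_j}.
\end{equation}
Before time $\sigma$, there are two ways to leave $\cR$. The first is a hill at a node with $n_j=K$. By~\eqref{EQ:Rate} and~\eqref{EQ:Totals}, its contribution to $\vartheta$ is at most $\kappa e^{\alpha-\eta K}t\le C\kappa$.

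The second is that $\eta(n_j-n_i)$ comes to exceed $\alpha$ for some $j\in\cJ$ and $i\sim j$. Fix such a pair and put $\Psi(n)=2^{\,n_j-n_i-\alpha/\eta}$. Then $\Psi\le1$ on $\cR$, and $\Psi>1$ after an exit through this pair. The process $e^{-s/t}\Psi(n(s))$ is nonnegative and decreases between hills. A hill at $j$ doubles it, and a hill at $i$ halves it. Adding up its jumps, we find that the contribution of this pair is at most
\begin{equation}\label{EQ:Pair}
\Psi(0)+\sum_{n\in\cR}\Psi(n)\bigl(\Phi_{n,j}-\tfrac12\Phi_{n,i}\bigr).
\end{equation}
If $\eta(n_j-n_i)<\alpha-1$, then $\Psi(n)\le2^{-1/\eta}$. Otherwise~\eqref{EQ:Rate} and~\eqref{EQ:c0} give
\[
\pi(a_n\chi_j)\le\frac{e^{\alpha-1-\eta n_j}}{\alpha}\,p_j,\qquad \pi(a_n\chi_i)\ge c_0e^{-\eta n_i}p_j\ge c_0e^{\alpha-1-\eta n_j}p_j .
\]
The ratio of these two integrals is at most $1/(\alpha c_0)=1/16$. Lemma~\ref{LMMA:Local Equilibrium} with $\Delta=1$ then yields $\Phi_{n,j}-\frac12\Phi_{n,i}\le\err_{n,j}$. Thus~\eqref{EQ:Pair} is at most $2^{-1/\eta}(1+\sum_n\Phi_{n,j})+\sum_n\err_{n,j}$. Sum over the pairs and use~\eqref{EQ:Totals}.
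\end{proof}

\subsection{Regularity in time}

To pass from Poisson times to fixed times, we use that the self-tuned process has an analytic semigroup, although it is not reversible. Fix Borel sets $B_1,\dots,B_\ell\subset\R^d$. For $s\in(0,\infty)^\ell$, put $t_i=s_1+\dots+s_i$ and
\[
P^Y(s)=\PP\bigl(\theta\wedge\sigma>t_\ell,\ Y_{t_i}\in B_i\text{ for all }i\bigr).
\]

\begin{lemma}\label{LMMA:Time}
Let $\Gamma_1,\dots,\Gamma_\ell$ be Gamma variables with shape $q\ge2$ and mean $t/\ell$. Then
\[
\bigl|\EE P^Y(\Gamma_1,\dots,\Gamma_\ell)-P^Y(t/\ell,\dots,t/\ell)\bigr|\le C\ell(H+N)q^{-1/2}.
\]
The same holds, with $1+H$ in place of $H+N$, for any dynamics~\eqref{EQ:Hybrid} with a fixed coefficient, killed on leaving $D$.
\end{lemma}
\begin{proof}
Consider complex families $f=(f_n)_{n\in\cR}$ with the norm $\|f\|^2=\sum_n12^{|n|}\pi(|f_n|^2)$, and set $f_n=0$ for $n\notin\cR$. The process killed at $\theta\wedge\sigma$ has the generator
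\[
(\mathcal Gf)_n=(\cL_{a_n}-\kappa a_n)f_n+\kappa\sum_ja_n\chi_jf_{n+e_j}.
\]
The first part is self-adjoint. Its quadratic form is $-\mathfrak d(f)$, where $\mathfrak d(f)\ge\kappa\sum_n12^{|n|}\pi(a_n|f_n|^2)$. The second part is bounded. Since $a_n\le e\,a_{n+e_j}$ and $\sum_j\chi_j=1$, its quadratic form has modulus at most
\[
\kappa\sum_{n,j}12^{|n|}\pi\Bigl(a_n\chi_j\bigl(\tfrac14|f_n|^2+|f_{n+e_j}|^2\bigr)\Bigr)\le\Bigl(\frac14+\frac e{12}\Bigr)\mathfrak d(f)\le\frac12\mathfrak d(f).
\]
So the numerical range of $-\mathcal G$ lies in a sector of half-angle $30^\circ$. By~\cite[Theorem~IX.1.24]{Ka95}, $e^{\zeta\mathcal G}$ is a holomorphic family of contractions in the open sector of half-angle $60^\circ$. This sector contains $\{\zeta\ne0:|\arg\zeta|\le1\}$.

The number $P^Y(s)$ is the integral against $\mu$ of the component $n=0$ of $e^{s_1\mathcal G}\one_{B_1}\cdots e^{s_\ell\mathcal G}\one_{B_\ell}$. As a function of one variable $s_i=\zeta$, it is therefore holomorphic in this sector. It is bounded there by $e^{H/2}(12^N|\cR|)^{1/2}\le e^{H'}$, where $H'=H+2N$. On the positive axis it is bounded by $1$. The three-lines theorem in the variable $\log\zeta$ gives the bound $e^{H'|\arg\zeta|}$ for $|\arg\zeta|\le1$. Cauchy's estimate on the disc $|\zeta-s_i|\le s_i/(2H')$ now yields
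\[
|\partial_{s_i}P^Y|\le2eH'/s_i .
\]
It remains to bound $\EE|\log(\ell\Gamma_i/t)|$. By $|\log x|\le|x-1|/\sqrt x$ and the Cauchy--Schwarz inequality, it is at most $(q-1)^{-1/2}$. For a fixed coefficient, the same proof applies with one component, $\kappa=0$ and $H'=1+H$.
\end{proof}

\subsection{Comparison of transition probabilities and exit times}

We can now prove the main result.

\begin{theorem}\label{THM:Main}
Assume {\rm($\xi$-a)--($\xi$-c)}. There is a constant $\gamma$, depending only on $k$, $\chi$ and $\Lambda$, with the following property. Let the Langevin dynamics $X$ and the self-tuned hybrid dynamics $Y$ start from the same law $\mu\le e^H\pi$. For $T>0$, an integer $\ell\ge1$ and $\delta\in(0,\frac12]$, put
\[
\Theta=\frac{\ell\,m\,\tau\,(1+H)\log(3+T)}{\delta},
\]
and suppose that
\begin{equation}\label{EQ:Parameters}
\eta\le\frac1{\gamma\log\Theta},\qquad \kappa\le\Bigl(\frac\eta\Theta\Bigr)^{\gamma}.
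\end{equation}
Then the following hold.
\begin{itemize}
\item[\rm(i)] For every $t\in(0,T]$ and all Borel sets $B_1,\dots,B_\ell\subset\R^d$,
\[
\Bigl|\PP\bigl(\sigma^Y>t,\ Y_{it/\ell}\in B_i\text{ for all }i\bigr)-\PP\bigl(\sigma^X>t,\ X_{it/\ell}\in B_i\text{ for all }i\bigr)\Bigr|\le\delta .
\]
\item[\rm(ii)] With probability at least $1-\delta$,
\[
\cW_{T\wedge\sigma^Y}\le\frac{Cm\log(3+T)}{\eta\kappa}.
\]
If equality holds in~\eqref{EQ:Parameters}, this bound is polynomial in $\Theta$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $q\ge2$ be an integer, and put $J=\ell q$ and $\lambda=J/t$. Let $S_1<S_2<\cdots$ be the arrival times of an independent Poisson process of rate $\lambda$. Then
\begin{equation}\label{EQ:Tail}
\PP(S_J\ge s)\le(1-1/J)^{-J}e^{-s/t}\le4e^{-s/t}.
\end{equation}
In~\eqref{EQ:Value}, take $\psi_{iq}=\one_{B_i}$ for $1\le i\le\ell$, and set all other $\psi_i$ equal to $1$.

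\emph{Step 1: adding the hills one at a time.} Let $Y^{(r)}$ follow the self-tuned dynamics, except that no hill is added after the $r$-th one or after time $\theta$. Thus $Y^{(0)}$ has the law of $X$. Let $P_r$ be the probability that $\xi(Y^{(r)})$ stays in $D$ up to time $S_J$ and that $Y^{(r)}_{S_{iq}}\in B_i$ for all $i$.

The processes $Y^{(r-1)}$ and $Y^{(r)}$ agree until the $r$-th hill. Suppose that this hill is a jump $n\to n+e_j$ at a point $x$, before $\sigma$ and after exactly $i<J$ arrivals. By the strong Markov property, the remaining conditions then hold with probabilities $g_i^{a_n}(x)$ and $g_i^{a_{n+e_j}}(x)$, respectively. Put $\Delta_{n,j}=\max_i|g_i^{a_{n+e_j}}-g_i^{a_n}|\le1$. We sum over $r$, and use the independence of $S_J$ together with~\eqref{EQ:Tail}. This gives
\begin{equation}\label{EQ:Telescope}
|P_{N+1}-P_0|\le4\sum_{n\in\cR}\sum_{j\in\cJ}\kappa\,\pi(a_n\chi_j\Delta_{n,j}u_n).
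\end{equation}

\emph{Step 2: two kinds of hills.} Fix $\nu_*\in(0,c]$, where $c<1$ is as in Proposition~\ref{PROP:Hill}. Suppose first that $\nu_j(a_n)\le\nu_*$. That proposition and~\eqref{EQ:c0} give
\[
\pi(a_n\chi_j\Delta_{n,j})\le CJ^2\nu_*^\beta\,\pi(a_n\chi_j).
\]
By Lemma~\ref{LMMA:Local Equilibrium} with $i=j$, and by~\eqref{EQ:Totals}, these terms contribute at most $C(J^2N\nu_*^\beta+\kappa\tau I)$ to~\eqref{EQ:Telescope}.

Suppose next that $\nu_j(a_n)>\nu_*$. We use $\Delta_{n,j}\le1$ and Lemmas~\ref{LMMA:Entropy} and~\ref{LMMA:Capacity} to get
\[
\kappa\,\pi(a_n\chi_j\Delta_{n,j}u_n)\le C\kappa\tau\nu_*^{-1}\cQ_{a_n}(f_n)+2\kappa e^{-N}\pi(\chi_j).
\]
Moreover $\sum_n\cQ_{a_n}(f_n)\le CI+\lambda t=CI+J$. These terms therefore contribute at most $C\kappa m\tau(I+J)/\nu_*$.

\emph{Step 3: return to fixed times.} Let $\Gamma_i=S_{iq}-S_{(i-1)q}$, with $S_0=0$. By~\eqref{EQ:Tail},
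\[
|P_{N+1}-\EE P^Y(\Gamma_1,\dots,\Gamma_\ell)|\le\PP(\theta\le S_J,\ \theta<\sigma)\le4\vartheta .
\]
Similarly, the probability for $Y$ in the statement differs from $P^Y(t/\ell,\dots,t/\ell)$ by at most $\PP(\theta\le t,\ \theta<\sigma)\le e\vartheta$. We apply Lemma~\ref{LMMA:Time} to $Y$ and to $X$, and bound $\vartheta$ by Lemma~\ref{LMMA:Theta}. The difference in (i) is then at most
\begin{equation}\label{EQ:Total Error}
C\Bigl(\frac{\ell(H+N)}{\sqrt q}+N2^{-1/\eta}+J^2N\nu_*^\beta+\frac{\kappa m\tau(I+J)}{\nu_*}\Bigr).
\end{equation}

\emph{Step 4: choice of parameters.} Put $\Theta_1=\Theta/\eta$. Since $\Theta\ge2$, we have $\Theta_1\ge\gamma$. Each of $\ell$, $m\tau$, $H$ and $N$ is at most $C\Theta_1$, and $I\le C\Theta_1^3$. Take
\[
q=\lceil\Theta_1^8\rceil,\qquad \nu_*=\Theta_1^{-21/\beta},\qquad \gamma\ge12+21/\beta .
\]
Then $J\le C\Theta_1^9$, and $\nu_*\le c$ if $\gamma$ is large. By~\eqref{EQ:Parameters},
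\[
2^{-1/\eta}=2^{-1/(2\eta)}\,2^{-1/(2\eta)}\le C\eta^3\,\Theta^{-(\gamma\log2)/2}\le C\Theta_1^{-3}.
\]
Each term of~\eqref{EQ:Total Error} is thus at most $C\Theta_1^{-2}\le C\delta/\gamma$. For large $\gamma$ the total is at most $\delta/2$, and so is $e\vartheta$.

(ii) Take $t=T$. Except on an event of probability at most $e\vartheta\le\delta/2$, at most $N$ hills occur before time $T\wedge\sigma$. In the work clock the hills form a Poisson process of rate $\kappa$. The probability that it has at most $N$ points in $[0,6N/\kappa]$ is at most
\[
2^Ne^{-3N}\le e^{-N}\le e^{-1/\eta}\le\delta/2 .
\]
Since $N\le Cm\eta^{-1}\log(3+T)$, the claim follows.
\end{proof}

The same $\eta$ and $\kappa$ serve for all $t\le T$, so one run resolves fast and slow transitions alike. The event that a given well is the first one visited at the observation times is a disjoint union of $\ell$ events of the form in (i). Branching probabilities between wells are therefore reproduced as well. For exit times we have the following.

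\begin{corollary}\label{COR:Exit}
Under the hypotheses of Theorem~\ref{THM:Main} with $\ell=1$,
\[
\sup_{t\le T}\bigl|\PP(\sigma^Y>t)-\PP(\sigma^X>t)\bigr|\le\delta,\qquad \bigl|\EE[\sigma^Y\wedge T]-\EE[\sigma^X\wedge T]\bigr|\le\delta T .
\]
If also $\PP(\sigma^X\le T)\le\delta$, then the laws of $Y_t$ and $X_t$ are within $3\delta$ in total variation for all $t\le T$.
\end{corollary}
\begin{proof}
The first bound is the case $B_1=\R^d$, and the second is its integral over $[0,T]$. Under the extra hypothesis, $\PP(\sigma^Y\le T)\le2\delta$. Hence $|\PP(Y_t\in B)-\PP(X_t\in B)|\le3\delta$ for every Borel set $B$.
\end{proof}

In particular, if $\sigma^X$ is nearly exponential with mean at most $T$, then the law of $\sigma^Y$ determines its rate, including the prefactor, with small relative error.

\begin{remark}
We return to the original units and let $x=(z,y)$, with $k$ fixed. Suppose that $\nabla_y^2F\ge\rho I$ and $\|\nabla_y\nabla_zF\|\le M$. Suppose also that the mean force satisfies $|\pi_z(\nabla_zF)|\le L$ on a neighborhood of a fixed bounded region containing $D$. Take $h=\varepsilon/L$. By Lemma~\ref{LMMA:Two-scale}, $\Lambda=1+M^2/\rho^2$ depends on neither $\varepsilon$ nor $d$, while $\tau=O(1/\varepsilon)$ and $m=O(\varepsilon^{-k})$. For $T=e^{O(1/\varepsilon)}$ and a cold start with $H=O(d/\varepsilon)$, the work is therefore polynomial in $d$, $1/\varepsilon$, $\ell$ and $1/\delta$. The free energy may have any number of wells, degenerate or not.
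\end{remark}

\section{The level-set interface}\label{SEC:Level}

The estimates of Section~\ref{SEC:Hill} also describe the dynamics of~\cite{ERY26} with a fixed interface $\{F=F_0\}$. In the original units it is the diffusion $X^{\rm HD}$ with coefficients
\[
a=\varepsilon e^{-(F_0-F)_+/\varepsilon},\qquad b=-\one_{\{F\ge F_0\}}\nabla F .
\]
In the work clock it is hyperdynamics with the flat bias of~\cite{SGW98}. Throughout this section $\xi(x)=x$, so $k=d$ and $\tau=\Lambda=1$. In this case the effect of a hill is small uniformly in the starting point.

\begin{lemma}\label{LMMA:Sup}
Under the hypotheses of Proposition~\ref{PROP:Hill}, $\|(R_{a'}-R_a)\psi\|_\infty\le C\nu_o^\beta$ for all $0\le\psi\le1$.
\end{lemma}
\begin{proof}
Let $g=R_a\psi$, $g'=R_{a'}\psi$ and $v=g'-g$. By Proposition~\ref{PROP:Energy} and~\eqref{EQ:v}, both $g$ and $g'$ have energy at most $C\capa_o=C\nu_ow_o$ in $Q_o^+$. By Lemma~\ref{LMMA:Windows}(i), each is within $C\nu_o^{1/2}$ of a constant in $L^2(Q_o^+,\mathrm dx)$.

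Divide the equation $\nabla\cdot(a\pi\nabla g)=\lambda(g-\psi)\pi$ by $w_o$. It becomes uniformly elliptic on $Q_o^+$, with right side bounded by $C\lambda p_o/w_o\le C\nu_o$. The same holds for $g'$. The local boundedness estimate~\cite[Theorem~8.17]{GT01} controls the supremum on $Q_o$ by the $L^2$ norm on $Q_o^+$ and the right side. Hence $g$, $g'$ and $v$ oscillate by at most $C\nu_o^{1/2}$ on $Q_o$.

By~\eqref{EQ:v} and Lemma~\ref{LMMA:Capacity}, the mean of $v^2$ on $Q_o$ is at most $C\nu_o^{2\beta}$. Therefore $|v|\le s:=C\nu_o^\beta$ on $Q_o$. The functions $(\pm v-s)_+$ vanish on $Q_o$. Testing~\eqref{EQ:Difference} with them shows that they vanish everywhere.
\end{proof}

\begin{theorem}\label{THM:Level}
In the original units, let $F\in C^2(\R^d)$ have a bounded gradient and satisfy $\int e^{-F}<\infty$. Let $F_0>F_{\min}:=\min F$. There are constants $\gamma=\gamma(d)$ and $C_F=C_F(F,F_0)$ with the following property. Let $\varepsilon\le1$ and $\delta\le\frac12$, and let $X$ and $X^{\rm HD}$ start from $\mu\le e^H\pi$. If
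\begin{equation}\label{EQ:Threshold}
t\ge C_F\Bigl(\frac{\ell(1+H)}{\varepsilon\delta}\Bigr)^\gamma e^{(F_0-F_{\min})/\varepsilon},
\end{equation}
then for all Borel sets $B_1,\dots,B_\ell$,
\[
\bigl|\PP(X^{\rm HD}_{it/\ell}\in B_i\text{ for all }i)-\PP(X_{it/\ell}\in B_i\text{ for all }i)\bigr|\le\delta .
\]
\end{theorem}
\begin{proof}
Let $L=\|\nabla F\|_\infty$, and pass to the units of Section~\ref{SEC:Setup} with $h=\varepsilon/L$. The time $t$ becomes $t'=L^2t/\varepsilon$, and ($\xi$-a) holds everywhere. The coefficient becomes $a_*=e^{-V_*}$, where $V_*=(A_0-A)_+$ and
\[
e^{A_0}=h^{-d}Ze^{F_0/\varepsilon}\le C_F\varepsilon^{-d}e^{(F_0-F_{\min})/\varepsilon}.
\]
The set $\{F<F_0\}$ is bounded, since $F$ is Lipschitz and $e^{-F}$ is integrable. It meets $m_*\le C_F\varepsilon^{-d}$ windows. Also, $K_*:=\lceil\max V_*\rceil\le C_F/\varepsilon$.

We pass from $V=0$ to $V=V_*$ in $K_*$ sweeps. Each sweep adds the functions $\chi_jV_*/K_*$, one at a time, for these $m_*$ windows. Every intermediate $V$ satisfies $0\le V\le V_*$ and $|\nabla V|\le1+G$, so its coefficient is admissible. Each of these windows has $w_j\ge\int_{Q_j}e^{-\max\{A,A_0\}}\md z\ge ce^{-A_0}$.

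Put $J=\ell q$ and $\lambda=J/t'$, and let $D$ be a large box. The $\pi$-mass of its boundary windows tends to zero as $D$ grows. So $\capa_j\le\mathsf q(\one_{\cJ^\circ})\le C\lambda$ for large $D$, and $\nu_j\le C\lambda e^{A_0}$ at every step. If $\lambda e^{A_0}\le c$, Lemma~\ref{LMMA:Sup} gives
\[
\|(R_{a_*}-R_1)\psi\|_\infty\le Cm_*K_*(\lambda e^{A_0})^\beta\qquad\text{for }0\le\psi\le1 .
\]
We use this bound $J$ times in~\eqref{EQ:Value} and apply Lemma~\ref{LMMA:Time} to both processes. Letting $D$ increase to $\R^d$, we find that the difference in the statement is at most
\[
CJm_*K_*\bigl(Je^{A_0}/t'\bigr)^\beta+C\ell(1+H)q^{-1/2}.
\]
Choose $q$ of order $(\ell(1+H)/\delta)^2$, so that the second term is at most $\delta/2$. For suitable $\gamma$ and $C_F$, condition~\eqref{EQ:Threshold} ensures that $\lambda e^{A_0}\le c$ and that the first term is at most $\delta/2$.
\end{proof}

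\begin{remark}
At equilibrium, the work per unit time of $X^{\rm HD}$ relative to that of $X$ is
\[
\pi(a)/\varepsilon\le C_F\varepsilon^{-d}e^{-(F_0-F_{\min})/\varepsilon}.
\]
A level-set interface thus leaves all transitions slower than~\eqref{EQ:Threshold} essentially unchanged, and makes them cheaper by an Arrhenius factor. This is consistent with the shorter exit times in~\cite[Section~4]{ERY26}. There the interface is only the outermost component of the level set. It encloses the saddle, where $a$ exceeds $\varepsilon$.
\end{remark}

\section{Concluding remarks}\label{SEC:Concl}

We have shown that a hybrid dynamics can build its own interface, without information on the wells, and still reproduce the transition probabilities and exit time distributions of the Langevin dynamics. The work is polylogarithmic in the time horizon. Equivalently, overdamped infrequent metadynamics with lattice hills is kinetically consistent at a polynomially small deposition rate.

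The result has several limits. The exponent $\gamma$ is large and grows with the coupling constant $\Lambda$, so~\eqref{EQ:Parameters} is not a practical prescription. The best exponent remains to be found. The number of windows is exponential in the number $k$ of reaction coordinates. Work is measured in continuous time, and we have not analyzed a discretization. It would also be of interest to treat Gaussian hills centered at the current position, and the underdamped dynamics used in molecular simulation. For the latter, the symmetric variational structure behind Lemma~\ref{LMMA:Hardy} would have to be replaced.

{\small
\begin{thebibliography}{99}

\bibitem{Ag82} {\sc S.~Agmon}, {\em Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}, Princeton University Press, 1982.

\bibitem{An86} {\sc A.~Ancona}, {\em On strong barriers and an inequality of Hardy for domains in $\R^n$}, J. London Math. Soc., 34 (1986), pp.~274--290.

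\bibitem{BR26} {\sc A.~Badanin and O.~Rogacheva}, {\em On the convergence of metadynamics with Gaussian hills}, arXiv:2609.01934, (2026).

\bibitem{BRH24} {\sc O.~Blumer, S.~Reuveni, and B.~Hirshberg}, {\em Short-time infrequent metadynamics for improved kinetics inference}, J. Chem. Theory Comput., 20 (2024), pp.~3484--3491.

\bibitem{BG99} {\sc S.~G. Bobkov and F.~G\"otze}, {\em Exponential integrability and transportation cost related to logarithmic Sobolev inequalities}, J. Funct. Anal., 163 (1999), pp.~1--28.

\bibitem{CV10} {\sc A.~Chatterjee and A.~F. Voter}, {\em Accurate acceleration of kinetic Monte Carlo simulations through the modification of rate constants}, J. Chem. Phys., 132 (2010), p.~194101.

\bibitem{DPV14} {\sc J.~F. Dama, M.~Parrinello, and G.~A. Voth}, {\em Well-tempered metadynamics converges asymptotically}, Phys. Rev. Lett., 112 (2014), p.~240602.

\bibitem{Da00} {\sc E.~B. Davies}, {\em Sharp boundary estimates for elliptic operators}, Math. Proc. Cambridge Philos. Soc., 129 (2000), pp.~165--178.

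\bibitem{ERY24} {\sc B.~Engquist, K.~Ren, and Y.~Yang}, {\em Sampling with adaptive variance for multimodal distributions}, arXiv:2411.15220, (2024).

\bibitem{ERY26} {\sc B.~Engquist, K.~Ren, and Y.~Yang}, {\em Sampling using hybrid stochastic dynamics}, arXiv:2606.26314, (2026).

\bibitem{FJKLS14} {\sc G.~Fort, B.~Jourdain, E.~Kuhn, T.~Leli\`evre, and G.~Stoltz}, {\em Efficiency of the Wang--Landau algorithm: a simple test case}, arXiv:1310.6550, (2013).

\bibitem{FOT11} {\sc M.~Fukushima, Y.~Oshima, and M.~Takeda}, {\em Dirichlet Forms and Symmetric Markov Processes}, de Gruyter, second~ed., 2011.

\bibitem{GT01} {\sc D.~Gilbarg and N.~S. Trudinger}, {\em Elliptic Partial Differential Equations of Second Order}, Springer, 2001.

\bibitem{Gr95} {\sc H.~Grubm\"uller}, {\em Predicting slow structural transitions in macromolecular systems: conformational flooding}, Phys. Rev. E, 52 (1995), p.~2893.

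\bibitem{GOVW09} {\sc N.~Grunewald, F.~Otto, C.~Villani, and M.~G. Westdickenberg}, {\em A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit}, Ann. Inst. Henri Poincar\'e Probab. Stat., 45 (2009), pp.~302--351.

\bibitem{JLZ21} {\sc B.~Jourdain, T.~Leli\`evre, and P.-A. Zitt}, {\em Convergence of metadynamics: discussion of the adiabatic hypothesis}, Ann. Appl. Probab., 31 (2021), pp.~2441--2477.

\bibitem{Ka95} {\sc T.~Kato}, {\em Perturbation Theory for Linear Operators}, Springer, 1995.

\bibitem{KPP18} {\sc M.~Keller, Y.~Pinchover, and F.~Pogorzelski}, {\em Optimal Hardy inequalities for Schr\"odinger operators on graphs}, Comm. Math. Phys., 358 (2018), pp.~767--790.

\bibitem{LP02} {\sc A.~Laio and M.~Parrinello}, {\em Escaping free-energy minima}, Proc. Natl. Acad. Sci. USA, 99 (2002), pp.~12562--12566.

\bibitem{LL10} {\sc F.~Legoll and T.~Leli\`evre}, {\em Effective dynamics using conditional expectations}, Nonlinearity, 23 (2010), pp.~2131--2163.

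\bibitem{Le18} {\sc T.~Leli\`evre}, {\em Mathematical foundations of accelerated molecular dynamics methods}, arXiv:1801.05347, (2018).

\bibitem{LN15} {\sc T.~Leli\`evre and F.~Nier}, {\em Low temperature asymptotics for quasistationary distributions in a bounded domain}, Anal. PDE, 8 (2015), pp.~561--628.

\bibitem{LRS08} {\sc T.~Leli\`evre, M.~Rousset, and G.~Stoltz}, {\em Long-time convergence of an adaptive biasing force method}, Nonlinearity, 21 (2008), pp.~1155--1181.

\bibitem{MPCH26} {\sc N.~Mazzaferro, W.~J. Pe\~na Ccoa, P.~Cossio, and G.~M. Hocky}, {\em Stepping up enhanced rate calculations with EATR-flooding}, arXiv:2604.27136, (2026).

\bibitem{PMCH26} {\sc T.~Pal, N.~Mazzaferro, P.~Cossio, and G.~M. Hocky}, {\em Efficient strategies for obtaining accurate kinetics from biased simulations}, arXiv:2611.22137, (2026).

\bibitem{SGW98} {\sc M.~M. Steiner, P.-A. Genilloud, and J.~W. Wilkins}, {\em Simple bias potential for boosting molecular dynamics with the hyperdynamics scheme}, Phys. Rev. B, 57 (1998), p.~10236.

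\bibitem{TP13} {\sc P.~Tiwary and M.~Parrinello}, {\em From metadynamics to dynamics}, Phys. Rev. Lett., 111 (2013), p.~230602.

\bibitem{Vo97} {\sc A.~F. Voter}, {\em Hyperdynamics: accelerated molecular dynamics of infrequent events}, Phys. Rev. Lett., 78 (1997), p.~3908.

\end{thebibliography}
}

\end{document}
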